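# Noise in Place of Curvature: Tight Rates for Semi-Adversarial Bandit Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun, Newman and Hazan (2023) obtained $\tilde O(\sqrt T)$ regret for bandit control when the costs are quadratic and strongly convex and the perturbations have a stochastic component. We determine the minimax regret in their noise model when strong convexity is dropped. For convex quadratic costs and noise level $\sigma$, it is $\tilde\Theta(\min\{\sqrt{T/\sigma},\,T^{3/5}\})$. Their rate therefore needs no lower bound on curvature. This improvement stops at quadratics: for convex polynomial costs of degree $2m$ and fixed $\sigma>0$, the minimax regret is $\tilde\Theta(T^{(3m-1)/(5m-1)})$, which is $T^{5/9}$ for quartics. The lower bounds hold on fixed, known systems. The matching upper bounds hold for unknown, partially observed systems.

## 1 Introduction

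In bandit control, a learner steers the linear dynamical system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t. \tag{1.1}$$
In round $t$ it sees $y_t$, chooses $u_t$, and is told the value $c_t(y_t,u_t)$ of an adversarially chosen cost. Its total cost is compared with that of the best linear controller in hindsight.

Sun et al. (2023) proved that $\tilde O(\sqrt T)$ regret is attainable, even for unknown dynamics, under three hypotheses:

- the costs are quadratic;
- the costs are $\sigma_c$-strongly convex;
- the perturbations are *semi-adversarial*, meaning that they are an arbitrary bounded sequence plus noise of covariance at least $\sigma^2I$.

In their analysis, the noise transfers curvature from the costs to the controller parameters, giving a modulus of order $\sigma_c\sigma^2$. Later work on known systems removed the first and third hypotheses but kept the second (Suggala et al., 2024; Sun and Lu, 2024). Yet strong convexity fails as soon as one output or actuator goes unpenalized. The best bounds we know of in that case are $\tilde O(T^{2/3})$ for known systems and $\tilde O(T^{3/4})$ for unknown ones, and they make no use of the noise. This raises the following question.

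> **What is semi-adversarial noise worth when the costs are not strongly convex?**

The answer depends on the degree of the costs. For quadratics, noise is a complete substitute for strong convexity, and we find the optimal dependence on $\sigma$. For every higher even degree it is a partial substitute. The optimal exponents of $T$ for degrees $2,4,6,\dots$ are $\frac12,\frac59,\frac47,\dots$, and they increase to $\frac35$.

**Table 1.** Regret in bandit control.

| Work | Costs | Noise | Observation | System | Regret |
|---|---|---|---|---|---|
| Gradu et al. (2020) | convex | adversarial | full | unknown | $\tilde O(T^{3/4})$ |
| Cassel and Koren (2020) | convex, smooth | adversarial | full | known | $\tilde O(T^{2/3})$ |
| Sun et al. (2023) | strongly convex, quadratic | semi-adv. | partial | unknown | $\tilde O(\sqrt T)$ |
| Suggala et al. (2024) | strongly convex, quadratic | adversarial | partial | known | $\tilde O(\sqrt T)$ |
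| Sun and Lu (2024) | strongly convex, smooth | adversarial | partial | known | $\tilde O(\sqrt T)$ |
| **Theorems 3.1, 4.2** | **convex, quadratic** | semi-adv. | partial | either | $\tilde\Theta(\min\{\sqrt{T/\sigma},T^{3/5}\})$ |
| **Theorems 3.2, 4.2** | **convex, degree $2m$** | semi-adv., fixed $\sigma$ | partial | either | $\tilde\Theta(T^{\frac{3m-1}{5m-1}})$ |

### 1.1 Related work

**Online control.** Our noise model and comparator class come from Simchowitz et al. (2020). For unknown systems and convex costs they obtain $\tilde O(T^{2/3})$ regret with full information. Theorem 4.2 improves this for polynomial costs, using only bandit feedback. Cassel et al. (2022) obtain $\tilde O(\sqrt T)$ without strong convexity, but assume full information, full observation and purely Gaussian noise. Yan et al. (2024) adapt to curvature that varies between rounds.

**Bandit lower bounds.** Shamir (2013) proved an $\Omega(\sqrt T)$ bound for quadratics without memory. Hiding a small signal under temporally correlated losses is an idea from bandits with switching costs (Cesa-Bianchi et al., 2013; Dekel et al., 2014a; see also Gan, 2026). We use an autoregressive version of it. Suggala et al. (2024) prove an $\tilde\Omega(T^{2/3})$ bound for quadratic losses with memory. Their adversary reacts to the learner, so that bound does not apply to the oblivious model considered here.

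**Algorithmic tools.** We use exponential weights for linear bandits (Bubeck et al., 2012), a randomized probing schedule (Dekel et al., 2014b; Cassel and Koren, 2020), and the gradient estimator for losses with memory of Gradu et al. (2020) and Sun et al. (2023). Xu (2026), building on van der Hoeven et al. (2022), pays for changes of controller with the gap in Jensen's inequality, under strong convexity and full information. We show that noise permits such a payment without either assumption. The two conventions for time-varying filters in Section 2.3 are known in signal processing (Margrave, 1998). Lemma B.1 is related to error bounds for convex polynomials (Li, 2010).

### 1.2 Notations and organization

**Notation.** A *filter* is a sequence of matrices $M=(M^{[i]})_{i\ge0}$, with norm $\|M\|=\sum_i\|M^{[i]}\|_{\rm op}$. It has length $h$ if $M^{[i]}=0$ for $i\ge h$. Convolution is written $*$, and signals vanish at times $t\le0$. The symbols $O(\cdot)$ and $\lesssim$ hide constants depending on the *natural parameters* $d_y,d_u,\kappa,r,R_{\rm nat},R,\beta,m$ of Section 2. The symbol $\tilde O(\cdot)$ also hides a power of $H\log T$. Dependence on $\sigma$ is never hidden.

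**Organization.** Section 2 gives the model, Section 3 the lower bounds, and Section 4 the matching controller. The proofs are in Appendices A–C.

## 2 The Semi-Adversarial Bandit Control Problem

Consider (1.1) with $x_1=0$, observations $y_t\in\mathbb R^{d_y}$, and unconstrained controls $u_t\in\mathbb R^{d_u}$. Let $y^{\rm nat}$ be the observation sequence under zero control. With $G^{[0]}=0$ and $G^{[i]}=CA^{i-1}B$, we have $y=y^{\rm nat}+G*u$.

### 2.1 Assumptions

**Assumption 2.1 (Stability).** For some $\kappa$ and $r<1$, we have $\|G^{[i]}\|_{\rm op}\le\kappa r^i$ for all $i$.

**Assumption 2.2 (Noise level $\sigma\in[0,1]$).** The sequence $y^{\rm nat}$ is independent of the learner's randomness, and $\|y^{\rm nat}_t\|\le R_{\rm nat}$. For $1\le s<t$, the conditional covariance of the stacked vector $y^{\rm nat}_{s+1:t}$ given $y^{\rm nat}_{1:s}$ is at least $\sigma^2I$.

This covers the semi-adversarial model with independent noise. Suppose $e_t=e_t^{\rm adv}+e_t^{\rm stoch}$, where $e^{\rm adv}$ is fixed and the $e_t^{\rm stoch}$ have covariance at least $\sigma^2I$ and are independent of each other and of $w$. The covariance condition then follows from the law of total covariance. No density is required, and the learner need not know the noise distribution.

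**Assumption 2.3 (Costs of degree $2m$).** The costs are fixed in advance. Each is a convex polynomial in $z=(y,u)$ of degree at most $2m$, with $0\le c_t(z)\le\beta(1+\|z\|)^{2m}$.

The case $m=1$ includes all costs $y^\top Q_ty+u^\top R_tu$ with $0\preceq Q_t,R_t\preceq\beta I$.

### 2.2 Disturbance response controllers

Let $\mathcal M(H,R)$ be the set of $d_u\times d_y$ filters of length $H$ and norm at most $R$. As usual, $H$ is polylogarithmic in $T$. The disturbance response controller $M$ plays $u^M=M*y^{\rm nat}$, producing observations $y^M$. The regret is
$$\mathrm{Regret}_T=\sum_{t=1}^Tc_t(y_t,u_t)-\min_{M\in\mathcal M(H,R)}\sum_{t=1}^Tc_t(y_t^M,u_t^M).$$
The learner knows $T$, $H$, $\sigma$ and the natural parameters.

### 2.3 Approach and technical challenges

To explore, a learner must change controllers. Changing on a time scale $b$ leads to a learning cost of about $\sqrt{bT}$. The question is how small $b$ can be before the changes themselves become expensive.

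**Implementing a change.** The usual rule $u_t=\sum_kM_t^{[k]}y^{\rm nat}_{t-k}$ can charge for movement in directions with no curvature. For example, the penalty $(u_{t-1,1}-u_{t,2})^2$ vanishes for every fixed controller $u_t=\theta\cdot(y^{\rm nat}_t,y^{\rm nat}_{t-1})$, but not when $\theta$ varies. We instead use
$$u_t=\sum_kM_{t-k}^{[k]}\,y^{\rm nat}_{t-k}, \tag{2.1}$$
so each disturbance is answered entirely by the controller in force when it arrived.

**Paying for a change.** Let $g$ be the expected cost saved by playing the mean of a distribution over controllers instead of a sample. Under (2.1), we show that fading between the mean and a sample costs an extra $\tilde O(g^{1/m}/(\sigma b)^2)$ per round. For $m=1$, the saving covers this once $b\approx1/\sigma$. For $m\ge2$ it does not when $g$ is small, and Theorem 3.2 shows that no learner avoids the resulting loss.

**Unknown dynamics.** A model error $\delta$ changes the cost of the mean controller to first order in $\delta$, and there is no strong convexity to absorb this. We cancel the first-order term with a second bandit learner. Its correction vanishes whenever the first learner collects feedback.

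## 3 Lower Bounds: Quadratic and Higher-Degree Costs

**Theorem 3.1 (Quadratic lower bound).** *There is a fixed stable system with $d_u=1$ and $d_y=3$, and for each $\sigma\in[0,1]$ a semi-adversarial noise of level $\sigma$, with the following property. For every $T$ above an absolute constant and every learner, there are costs $c_t=y^\top Q_ty$ with $0\preceq Q_t\preceq5I$ such that, against $\mathcal M(1,1)$,*
$$\mathbb E[\mathrm{Regret}_T]\gtrsim\frac{\min\{\sqrt{T/\sigma},\,T^{3/5}\}}{\sqrt{\log T}}.$$
*All natural parameters are absolute constants.*

The next bound holds at unit noise level and uses no adversarial perturbation. In its construction, the noise selects which direction in control space is nearly flat. Good fixed controllers lie along that direction, while a learner moving between them does not.

**Theorem 3.2 (Higher-degree lower bound).** *There is a fixed stable system with $d_u=4$, $d_y=3$, $w_t=0$, and $e_t$ i.i.d. uniform on $\{\pm1\}^3$, with the following property. For every $m\ge2$, all sufficiently large $T$ and every learner, there are costs satisfying Assumption 2.3, with $\beta$ an absolute constant, such that, against $\mathcal M(2,4)$,*
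$$\mathbb E[\mathrm{Regret}_T]\gtrsim\frac{T^{(3m-1)/(5m-1)}}{\sqrt{\log T}}.$$

In both theorems the learner may know the system and the noise distribution.

## 4 Matching Controller: Known and Unknown Systems

Define
$$b_\star=\min\Big\{\big(T^{m-1}\sigma^{-4m}\big)^{\frac1{5m-1}},\,T^{1/5}\Big\},\qquad
\mathcal R_m=\sqrt{b_\star T}=\min\Big\{\big(T^{3m-1}\sigma^{-2m}\big)^{\frac1{5m-1}},\,T^{3/5}\Big\}.$$
Up to logarithms, $\mathcal R_1$ matches Theorem 3.1 for all $\sigma$, and $\mathcal R_m$ matches Theorem 3.2 for fixed $\sigma>0$.

### 4.1 Known systems

**Controllers and features.** Choose $h\ge H$ with $h=O(H+\log T)$ and $\sum_{i\ge h}\kappa r^i\le1/T$. Put $\tau=20h$. Let $\mathcal N$ be a $1/T$-net of $\mathcal M(3h,R+1)$ with $\log|\mathcal N|=\tilde O(1)$.

Let $\Phi(X)$ be the vector of monomials of degree at most $8m$ in the entries of $X$. We work in the span of $\Phi(\mathcal N)$, whose dimension is $N=\tilde O(1)$. For a distribution $q$ on $\mathcal N$, write $\Sigma(q)=\mathbb E_{X\sim q}\Phi(X)\Phi(X)^\top$. By Kiefer and Wolfowitz (1960), some distribution $q_{\rm des}$ satisfies $\Phi(X)^\top\Sigma(q_{\rm des})^{-1}\Phi(X)\le N$ for all $X\in\mathcal N$.

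**Blocks and fades.** Split the rounds after a start time $T_0$ into blocks $I_1,I_2,\dots$ of length $b\ge2\tau$. Let $K$ be the number of complete blocks. For known systems, $T_0=0$. Fix $(2/b)$-Lipschitz functions $\phi_j:\mathbb Z\to[0,1]$ such that:

- $\phi_j=1$ on $I_j$ and on the $\tau$ rounds before it;
- $\phi_j=0$ outside $I_{j-1}\cup I_j\cup I_{j+1}$ and on the last $\tau$ rounds of $I_{j+1}$.

Given distributions $\pi_t$ on $\mathcal N$, with $\pi_t=0$ for $t\le T_0$, rule (2.1) defines an operator on signals:
$$(\mathcal Us)_t=\sum_k\sum_{X\in\mathcal N}\pi_{t-k}(X)\,X^{[k]}s_{t-k}.$$
All controls below are $\tilde O(1)$, so the incurred costs have a known bound $\bar c=\tilde O(1)$.

> **Algorithm 1: Cross-Fading Controller (`CFC`)**
>
> Set $\gamma=1/(2\sqrt K)$ and $\eta=\gamma/(48\bar cN)$. Draw fair bits $S_0,S_1,\dots$, and put $\xi_j=S_j(1-S_{j-1})(1-S_{j-2})$ for $j\ge2$. Put $\xi_j=0$ and $\hat\ell_j=0$ for $j\le1$. Write $p_j\propto\exp(-\eta\sum_{i<j}\hat\ell_i)$. For each block $j$:
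>
> 1. One block in advance (immediately if $j=1$), set $q_j=(1-\gamma)p_{j-5}+\gamma q_{\rm des}$ and draw $X_j\sim q_j$.
> 2. In round $t\in I_j$, set $\pi_t=q_j+\sum_i\xi_i\phi_i(t)(\mathbf 1_{X_i}-q_j)$ and play $u_t=(\mathcal Uy^{\rm nat})_t$.
> 3. At the end of the block, set
> $$\hat\ell_j(X)=8\xi_j\Big(\frac1b\sum_{t\in I_j}c_t(y_t,u_t)\Big)\Phi(X)^\top\Sigma(q_j)^{-1}\Phi(X_j).$$

Call block $j$ a *probe* if $\xi_j=1$. The indices of two probes differ by at least three. Their fades therefore never overlap, and $\pi_t$ is a probability distribution.

**Theorem 4.1 (Known system regret).** *Under Assumptions 2.1–2.3, `CFC` with a suitable $b=\tilde O(b_\star)$ satisfies $\mathbb E[\mathrm{Regret}_T]\le\tilde O(\mathcal R_m)$.*

### 4.2 Unknown systems: estimation and correction

Let $\Theta$ be a $d_y\times d_u$ filter supported on lags $1,\dots,h-1$, and let $s$ be a signal. Define
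$$\Lambda_t(\Theta;s)=\Big(\sum_{X\in\mathcal N}X*\Theta*X*(\pi(X)s)-\mathcal U(\Theta*\mathcal Us)\Big)_t,$$
where $\pi(X)s$ is the signal $t\mapsto\pi_t(X)s_t$. This expression is bilinear in $(\Theta,s)$. It vanishes if $\pi$ has been one fixed point mass for the last $7h$ rounds.

> **Algorithm 2: `CFC` with a learned correction**
>
> 1. Put $n=\lceil\sqrt T\rceil$ and $T_0=n+h$. Play i.i.d. uniform sign vectors for $T_0$ rounds. Set $\hat G^{[i]}=\frac1n\sum_{t=h+1}^{T_0}y_tu_{t-i}^\top$ for $1\le i<h$, and $\hat G^{[i]}=0$ otherwise.
> 2. Take $\delta=\tilde O(T^{-1/4})$ as in Appendix C.1. Set $\Theta_{T_0+1}=0$. Let $\zeta_t$ be independent filters with i.i.d. sign entries on lags $1,\dots,h-1$.
> 3. Run Algorithm 1, but compute $\hat y=y-\hat G*u$ and play
> $$u_t=(\mathcal U\hat y)_t+\Lambda_t(\Theta_t+\delta\zeta_t;\hat y).$$
> If ever $\|\hat y_t\|>R_{\rm nat}+1$, play zero from that round on.
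> 4. After round $t$, set $g_t=\delta^{-1}c_t(y_t,u_t)\sum_{i=0}^{h-1}\zeta_{t-i}$. Let $\Theta_{t+1}$ be the projection of $\Theta_t-\delta^2T^{-1/2}g_t$ onto the Frobenius ball of radius $\delta$.

**Theorem 4.2 (Unknown system regret).** *Under Assumptions 2.1–2.3, Algorithm 2 with a suitable $b=\tilde O(b_\star)$ satisfies $\mathbb E[\mathrm{Regret}_T]\le\tilde O(\mathcal R_m)$, without knowledge of $(A,B,C)$. In particular, its regret is $\tilde O(\sqrt{T/\sigma})$ for all convex quadratic costs.*

## 5 Discussion and conclusion

The $\sqrt T$ rate of Sun et al. (2023) survives the removal of strong convexity, for known and unknown systems alike. After that removal, both of their other hypotheses are necessary. The regret grows as $\sigma^{-1/2}$ when the noise shrinks, until it reaches $T^{3/5}$. Quartic costs force $T^{5/9}$ even under i.i.d. noise of unit variance.

Our upper bounds settle the rates, but the algorithms enumerate a net and are not computationally efficient. We have not optimized the dependence on dimension. For $m\ge2$ we determine the exponent of $T$, but not the exact dependence on $\sigma$ as $\sigma\to0$.

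## A Proof of the Lower Bounds

Both proofs draw the costs at random before play, independently of the system noise. A lower bound on average regret then yields a fixed cost sequence with the same bound. Symbols introduced here are local to this appendix.

### A.1 A masked sign

For $b\ge1$, put
$$\rho=1-\frac1b,\qquad \nu=\frac1{2\log(16T)},\qquad\lambda=\sqrt{\frac{b\nu}{96T}}.$$
Let $n_0=0$, and let the increments $n_t-\rho n_{t-1}$ be i.i.d. Gaussian with mean zero and variance $\nu/b$. Let $\bar n_t$ be $n_t$ clipped to $[-1,1]$, and let $\chi$ be an independent uniform sign.

**Lemma A.1 (Cost of finding the sign).** *A player chooses $a_t\in\mathbb R$ from an independent seed and its past observations, and then observes $o_t=\bar n_t-2\lambda\chi a_t$. With $a_0=0$, the quantity*
$$J=\sum_{t=1}^T\big[(a_t-\chi)^2+b^2(a_t-a_{t-1})^2\big]$$
*satisfies $\mathbb EJ\ge T/8$.*

*Proof.* We have $\mathrm{Var}(n_t)\le\nu/(b(1-\rho^2))\le\nu$. Hence the probability that any clipping occurs is at most $2Te^{-1/(2\nu)}=1/8$.

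Consider a modified player that receives the unclipped observations $o_t=n_t-2\lambda\chi a_t$, with $o_0=0$. It follows the original strategy until the next action would push $\sum_s(a_s-\rho a_{s-1})^2$ above $6T/b^2$. From then on it plays $a_t=\rho a_{t-1}$.

Given $\chi$, the seed and the past, $o_t-\rho o_{t-1}$ is Gaussian with mean $-2\lambda\chi(a_t-\rho a_{t-1})$ and variance $\nu/b$. By the chain rule, the relative entropy between the modified player's transcripts under $\chi=1$ and $\chi=-1$ is at most
$$\frac{(4\lambda)^2}{2\nu/b}\cdot\frac{6T}{b^2}=\frac12.$$
By Pinsker's inequality, its actions satisfy $\chi\sum_ta_t>0$ with probability at most $3/4$.

Now suppose that no clipping occurs and that the original player has $J<T$. The identity
$$a_t-\rho a_{t-1}=\rho(a_t-a_{t-1})+(a_t-\chi)/b+\chi/b$$
gives $\sum_t(a_t-\rho a_{t-1})^2\le3(J+T)/b^2<6T/b^2$, so the two players coincide. Moreover, $\chi\sum_ta_t\ge T-\sqrt{TJ}>0$. Therefore $\mathbb P(J<T)\le3/4+1/8$, which proves the claim. ∎

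### A.2 Proof of Theorem 3.1

It suffices to treat $\sigma\le1/100$. The stated range follows by multiplying the observations by $100$ and rescaling the costs and comparator. Take $b=\min\{1/(100\sigma),T^{1/5}\}$. Then $\lambda\le\lambda b^2\le1$.

**Instance.** The state is $(u_{t-1},u_{t-2})$, and
$$y_t=(1,\;u_{t-1},\;u_{t-1}-u_{t-2})+\sigma\varepsilon_t,$$
where the $\varepsilon_t$ are i.i.d. uniform on $\{\pm1\}^3$. Thus $e_t^{\rm adv}=(1,0,0)$. The costs are
$$c_t(y,u)=(1+\bar n_t)y_1^2+\lambda(y_2-\chi y_1)^2+\lambda b^2y_3^2,$$
so $0\preceq Q_t\preceq5I$.

Put $d_t=u_{t-1}-\chi$ for $0\le t\le T$, and define the seminorm
$$\|d\|_b^2=\sum_{t=1}^T\big[d_t^2+b^2(d_t-d_{t-1})^2\big].$$
The vector $\varepsilon_t$ is independent of $(u_{t-1},u_{t-2},\chi)$. Hence the expected total cost of any causal controller, even one that knows $\chi$, is $\lambda\mathbb E\|d\|_b^2$ plus a constant that does not depend on the controller.

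**Comparator.** The controller $u_t=\chi y^{\rm nat}_{t,1}$ lies in $\mathcal M(1,1)$ and has $|d_t|=\sigma$ for $t\ge2$. It therefore satisfies
$$\|d\|_b^2\le5b^2+5\sigma^2b^2T\le5T^{2/5}+T/2000.$$

**Learner.** Put $a_t=y_{t,2}/y_{t,1}$. Then
$$c_t(y_t,u_t)=y_{t,1}^2\,(1+\lambda+\lambda a_t^2+o_t)+\lambda b^2y_{t,3}^2.$$
So the learner is a player as in Lemma A.1, whose seed includes all the $\varepsilon_t$.

The error $r_t=a_t-u_{t-1}$ satisfies $r_0=0$ and $|r_t|\le2\sigma(2+|d_t|)$. Since $\|r\|_b^2\le5b^2\sum_tr_t^2$,
$$J=\|d+r\|_b^2\le2\|d\|_b^2+80\sigma^2b^2\big(4T+\|d\|_b^2\big)\le2.008\|d\|_b^2+0.032T.$$
Lemma A.1 gives $\mathbb E\|d\|_b^2\ge T/25$. For large $T$, the expected regret is thus at least $\lambda T/30\gtrsim\sqrt{bT/\log T}$. ∎

### A.3 Proof of Theorem 3.2

For convenience let the horizon be $T+1$. Put $k=2/(m4^m)$ and $\alpha=4^m\lambda b^2$. Since $\lambda\le\sqrt{b/T}$,
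$$\alpha^m/\lambda\le4^{m^2}\big(b^{5m-1}/T^{m-1}\big)^{1/2}.$$
Take $b$ to be a small enough multiple of $T^{(m-1)/(5m-1)}$, depending only on $m$, that $\alpha^m\le\lambda/16$. For large $T$ we then have $b\ge1$, $\alpha\le1$ and $2\lambda b^2\le1$.

**Instance.** Write $u=(v,v',s,s')$. The state holds the last two controls, and
$$y_t=(0,\;v'_{t-1}-v_{t-2},\;s'_{t-1}-s_{t-2})+e_t.$$
The costs are
$$\begin{aligned}c_t(y,u)={}&1+\bar n_t+\lambda(v-\chi y_1)^2+y_2^2+y_3^2+(s-3y_1)^2\\&+k\big[(y_1+s')^2+\alpha(v-v')^2\big]^m+k\big[(y_1-s')^2+\alpha(v+v')^2\big]^m.\end{aligned}$$
Powers of positive semidefinite quadratic forms are convex, so Assumption 2.3 holds with an absolute $\beta$.

**Change of variables.** Let $\omega_t=y_{t,1}\in\{\pm1\}$ for $t\ge1$, and let $\omega_0=1$. Define
$$a_t=\omega_tv_t,\quad a'_t=\omega_{t-1}v'_t,\quad p_t=\omega_ts_t,\quad p'_t=\omega_{t-1}s'_t.$$
The only part of the observed cost that the learner cannot compute is $\bar n_t-2\lambda\chi a_t$, so Lemma A.1 applies.

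Checking the cases $\omega_t=\pm\omega_{t-1}$ shows that the two brackets in $c_t$ equal, in some order,
$$P_t=(1+p'_t)^2+\alpha(a_t-a'_t)^2,\qquad P'_t=(1-p'_t)^2+\alpha(a_t+a'_t)^2.$$
Averaging over $e_{t+1}$ turns $y_{t+1,2}^2+y_{t+1,3}^2$ into $(a'_t-a_{t-1})^2+(p'_t-p_{t-1})^2+2$.

Subtract the controller-independent amount $\mathbb E\sum_{t=1}^{T+1}(3+\bar n_t)$ from the expected total cost. What remains is at least $\mathbb E\sum_{t=1}^T\Xi_t-9$, where
$$\Xi_t=\lambda(a_t-\chi)^2+(a'_t-a_{t-1})^2+(p'_t-p_{t-1})^2+(p_{t-1}-3)^2+kP_t^m+k(P'_t)^m.$$
The constant $9$ accounts for $(p_0-3)^2$, and we have dropped nonnegative terms from the last two rounds.

**Comparator.** The controller $u_t=(\chi y^{\rm nat}_{t,1},\,\chi y^{\rm nat}_{t-1,1},\,2y^{\rm nat}_{t,1},\,y^{\rm nat}_{t-1,1})$ has length $2$ and norm $\sqrt5+\sqrt2<4$. It has $a_t=\chi$ and $p_t=2$ for $t\ge1$, and $a'_t=\chi$ and $p'_t=1$ for $t\ge2$. Hence $\Xi_t=2+\frac2m+\frac2m\alpha^m$ for $t\ge2$. Its boundary terms are bounded, so its remaining cost is at most
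$$T\big(2+\tfrac2m\big)+\lambda T/16+O(1).$$

**Learner.** We claim that, for arbitrary controls,
$$\Xi_t\ge2+\tfrac2m+\lambda(a_t-\chi)^2+\lambda b^2(a_t-a_{t-1})^2. \tag{A.1}$$
Write $p'=p'_t$ and $d=\alpha(a_t-a'_t)^2$. First,
$$(p'-p_{t-1})^2+(p_{t-1}-3)^2\ge\tfrac12(p'-3)^2=2-2(p'-1)+\tfrac12(p'-1)^2.$$
Second, the binomial theorem and the tangent to $(1+p')^{2m}$ at $p'=1$ give
$$kP_t^m\ge\tfrac2m+2(p'-1)+km(1+p')^{2m-2}d+kd^m.$$
On adding these, the terms linear in $p'-1$ cancel. The excess over $2+\frac2m$ is at least
$$\tfrac12(p'-1)^2+km(1+p')^{2m-2}d+kd^m\ge kmd.$$
For $p'\ge0$, this follows from the middle term. For $p'<0$, it follows from $d^m\ge md-(m-1)$ and $k(m-1)\le\frac12$.

Finally, $kmd=2\lambda b^2(a_t-a'_t)^2$. Adding $(a'_t-a_{t-1})^2\ge2\lambda b^2(a'_t-a_{t-1})^2$ gives at least $\lambda b^2(a_t-a_{t-1})^2$. This proves (A.1).

By Lemma A.1, the expected regret is at least $\lambda T/8-\lambda T/16-O(1)\gtrsim\sqrt{bT/\log T}$, which is the stated bound. ∎

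## B Proof of the `CFC` Regret Guarantee for Known Systems

In Appendices B and C we may assume that $T$ exceeds any fixed power of $H\log T$ that we need. Otherwise playing zero already has regret $\tilde O(1)$.

### B.1 Curvature of convex polynomials

**Lemma B.1.** *Let $c$ satisfy Assumption 2.3 and let $Z\ge1$. Let $\bar Q$ be the average of $\nabla^2c$ over the ball of radius $Z$, and write $|v|^2=v^\top\bar Qv$. Take $z,v,w$ in that ball and $\phi\in[0,1]$, and put $D(x)=c(z+x)-c(z)-\langle\nabla c(z),x\rangle$. Then*

1. $D(\phi v+w)\le2D(v)+O(|w|^2)$;
2. $|v|^2\lesssim Z^{2m-2}D(v)^{1/m}$.

*Proof.* Replacing $c$ by $Z^{-2m}c(Z\,\cdot)$ reduces both claims to $Z=1$. We use repeatedly that all norms on polynomials of bounded degree in a fixed number of variables are equivalent.

The polynomial $P(s)=D(sv)$ is nonnegative and nondecreasing for $s\ge0$. It is at most $D(v)$ on $[0,1]$, so its coefficients are $O(D(v))$. Hence $P(s)\lesssim s^{2m}D(v)$ for $s\ge1$. Also, $P(1/(1-\theta))\le2D(v)$ for some $\theta\in(0,1)$ depending only on $m$.

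For the first claim, convexity gives
$$D(\phi v+w)\le(1-\theta)P\big(\phi/(1-\theta)\big)+\theta D(w/\theta).$$
The nonnegative polynomial $x\mapsto w^\top\nabla^2c(x)w$ has average $|w|^2$ on the unit ball. It is therefore $O(|w|^2)$ on the ball of radius $1+1/\theta$. Taylor's theorem gives $D(w/\theta)\lesssim|w|^2$.

The second claim is immediate if $D(v)\ge1$, since $|v|\lesssim1$. Otherwise take any $\ell\ge1$ with $\ell^{2m}D(v)\le1$. For $\|x\|\le1$ and $0\le s\le\ell/2$,
$$0\le D(x-z+sv)\le\tfrac12D(2(x-z))+\tfrac12P(2s)\lesssim1.$$
Thus $s\mapsto D(x-z+sv)$ is a polynomial that is $O(1)$ on $[0,\ell/2]$. Its second derivative at zero, which is $v^\top\nabla^2c(x)v$, is therefore $O(\ell^{-2})$. Average over $x$ and let $\ell$ increase to $D(v)^{-1/(2m)}$, which may be infinite. ∎

### B.2 The ideal process

We analyze Algorithm 1 in a form that also covers unknown systems. Let $\psi$ be a fixed polynomial map of degree at most $4$ that sends $\mathcal N$ to filters of length $15h$ and norm $\tilde O(1)$. For known systems, $\psi$ is the identity.

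Let $\bar G$ be the truncated filter from $u$ to $(y,u)$. That is, $\bar G^{[0]}=\binom0I$, $\bar G^{[i]}=\binom{G^{[i]}}0$ for $1\le i<h$, and $\bar G^{[i]}=0$ otherwise. Define
$$M_t=\mathbb E_{X\sim\pi_t}\psi(X),\qquad u_t^\circ=\sum_kM_{t-k}^{[k]}y^{\rm nat}_{t-k},$$
$$z_t^\circ=(y^{\rm nat}_t,0)+(\bar G*u^\circ)_t=(y^{\rm nat}_t,0)+\sum_{k<\tau}(\bar G*M_{t-k})^{[k]}y^{\rm nat}_{t-k}.$$
Let $z_t(M)$ be the last expression with every $M_{t-k}$ replaced by $M$. Put
$$f_t(X)=c_t\big(z_t(\psi(X))\big),\qquad\ell_j=\frac1b\sum_{t\in I_j}f_t.$$
These functions are linear in $\Phi(X)$. The only accuracy we require of the feedback is
$$c_t(y_t,u_t)=f_t(X_j)+\tilde O(1/T)\quad\text{whenever }t\in I_j\text{ and }\xi_j=1. \tag{B.1}$$

Generate $X_j$ from $q_j$ using an independent uniform variable $U_j$. Let $\mathbb E_j$ condition on all underlying randomness, including the whole noise sequence, except $(S_i,U_i)_{i\ge j-3}$.

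Play through block $i$ uses these pairs only up to index $i+1$, and $q_j$ uses feedback only through block $j-6$. So under $\mathbb E_j$, for $j\ge3$:

- the functions $f_t$ and the distributions $q_{j-1},q_j,q_{j+1}$ are fixed;
- the events $\xi_i=1$ for $i\in\{j-1,j,j+1\}$ are disjoint, and each has probability $1/8$;
- on the event $\xi_i=1$, the sample $X_i$ has law $q_i$.

### B.3 Learning cost

**Lemma B.2.** *Suppose (B.1) holds, and let $X^\star\in\mathcal N$ be any function of the noise. Then*
$$\mathbb E\sum_{j=3}^K\big[\langle q_j,\ell_j\rangle-\ell_j(X^\star)\big]\le\tilde O(\sqrt K),\qquad\mathbb E\|q_{j+1}-q_j\|_1\le\tilde O(1/\sqrt K).$$

*Proof.* Since $\Sigma(q_j)\succeq\gamma\Sigma(q_{\rm des})$, we have $\eta|\hat\ell_j|\le8\eta\bar cN/\gamma=1/6$. Put $s_j^2=\langle q_j,\hat\ell_j^2\rangle$. Then
$$\mathbb Es_j^2\le64\bar c^2\,\mathbb E\big[\Phi(X_j)^\top\Sigma(q_j)^{-1}\Phi(X_j)\big]=64\bar c^2N.$$
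By (B.1) and linearity in $\Phi$, we also have $\mathbb E_j\hat\ell_j(X)=\ell_j(X)+\tilde O(\sqrt K/T)$ for every $X$.

For $\theta\in[0,1]$, let $p_i^\theta\propto p_ie^{-\theta\eta\hat\ell_i}$. An update changes each probability by a factor of at most $e^{1/3}$, so $p_i^\theta\lesssim q_j$ whenever $|i-j|\le5$. For any function $F$, the derivative of $\langle p_i^\theta,F\rangle$ in $\theta$ is $-\eta\,\mathrm{Cov}_{p_i^\theta}(\hat\ell_i,F)$. By Cauchy–Schwarz,
$$|\langle p_{i+1}-p_i,F\rangle|\lesssim\eta s_i\langle q_j,F^2\rangle^{1/2}\qquad(|i-j|\le5). \tag{B.2}$$
Taking the supremum over $|F|\le1$ proves the second claim.

The standard exponential-weights inequality, valid because $\eta|\hat\ell_j|\le1$, reads
$$\sum_{j\le K}\big[\langle p_j,\hat\ell_j\rangle-\hat\ell_j(X^\star)\big]\le\frac{\log|\mathcal N|}\eta+\eta\sum_{j\le K}\langle p_j,\hat\ell_j^2\rangle.$$
Its right side has expectation $\tilde O(\sqrt K)$. Removing the terms $j\le2$ costs $O(1/\eta)=\tilde O(\sqrt K)$. By (B.2), replacing $p_j$ by $p_{j-5}$ on the left costs $O(\eta\sum_js_j\sum_{i=j-5}^{j-1}s_i)$, whose expectation is $\tilde O(\sqrt K)$.

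Both $p_{j-5}$ and $X^\star$ are fixed under $\mathbb E_j$. We may therefore replace $\hat\ell_j$ by $\ell_j$, at total cost $\tilde O(K^{3/2}/T)\le\tilde O(\sqrt K)$. Replacing $p_{j-5}$ by $q_j$ then costs $\tilde O(\gamma K)=\tilde O(\sqrt K)$. ∎

### B.4 Fading cost

**Lemma B.3.** *There is $L=\tilde O(1)$, independent of $b$ and $\sigma$, such that for $3\le j\le K$ and $t\in I_j$,*
$$\mathbb E\big[c_t(z_t^\circ)-\langle q_j,f_t\rangle\big]\le\mathcal E(b)+\tilde O(1/\sqrt K),\qquad
\mathcal E(b)=\min\Big\{\frac L{b^2},\ \sup_{g\ge0}\Big(\frac{Lg^{1/m}}{\sigma^2b^2}-\frac g4\Big)\Big\}.$$
*For $\sigma=0$, the second entry of the minimum is omitted.*

*Proof.* Put $\mu=\mathbb E_{X\sim q_j}\psi(X)$ and $z=z_t(\mu)$, and define
$$V_k=\big(\bar G*(\psi(X_j)-\mu)\big)^{[k]}y^{\rm nat}_{t-k},\qquad V=\sum_{k<\tau}V_k.$$
Use the notation of Lemma B.1 for $c_t$ at the point $z$, with a deterministic radius $Z=\tilde O(1)$ large enough to contain all the vectors below. Since $\mathbb E_jV_k=0$,
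$$\langle q_j,f_t\rangle=c_t(z)+\mathbb E_jD(V). \tag{B.3}$$

*Step 1: separating the fade from the Jensen gap.* The window $(t-\tau,t]$ lies in $I_{j-1}\cup I_j$. It can meet the support of $\phi_i$ only if $|i-j|\le1$. Replace $q_{j-1}$ and $q_{j+1}$ by $q_j$, both as base distributions and as laws of the samples. This changes $\mathbb E_jc_t(z_t^\circ)$ by at most
$$\tilde O\big(\|q_j-q_{j-1}\|_1+\|q_{j+1}-q_j\|_1\big),$$
whose expectation is $\tilde O(1/\sqrt K)$ by Lemma B.2.

After this replacement, $z_t^\circ=z$ if none of the three blocks is a probe. If block $i$ is a probe, then $z_t^\circ$ is distributed as $z+\phi_i(t)V+W_i$, where
$$W_i=\sum_{k<\tau}\big(\phi_i(t-k)-\phi_i(t)\big)V_k,\qquad|W_i|^2\le\frac{4\tau^3}{b^2}\sum_k|V_k|^2.$$
The linear Taylor terms have mean zero. By the first part of Lemma B.1, the conditional expected cost is at most
$$c_t(z)+\tfrac38\cdot2\,\mathbb E_jD(V)+\tilde O(b^{-2})\,\mathbb E_j\sum_k|V_k|^2.$$
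Put $g=\mathbb ED(V)\ge0$. Subtracting (B.3) gives
$$\mathbb E\big[c_t(z_t^\circ)-\langle q_j,f_t\rangle\big]\le-\frac g4+\tilde O(b^{-2})\,\mathbb E\sum_k|V_k|^2+\tilde O(1/\sqrt K). \tag{B.4}$$
Since $|V_k|=\tilde O(1)$, this already proves the bound $L/b^2$.

*Step 2: noise prevents cancellation between lags.* Now condition instead on the learner's randomness and on $y^{\rm nat}_{1:t-\tau}$. This fixes the matrices
$$P_k=\bar Q^{1/2}\big(\bar G*(\psi(X_j)-\mu)\big)^{[k]}.$$
By Assumption 2.2, the conditional mean of $|V|^2=\|\sum_kP_ky^{\rm nat}_{t-k}\|^2$ is at least $\sigma^2\sum_k\|P_k\|_F^2$. On the other hand, $|V_k|\le R_{\rm nat}\|P_k\|_F$. The second part of Lemma B.1 and Jensen's inequality now give
$$\mathbb E\sum_k|V_k|^2\le\frac{R_{\rm nat}^2}{\sigma^2}\,\mathbb E|V|^2\le\tilde O(\sigma^{-2})\,g^{1/m}.$$
Substituting this into (B.4) completes the proof. ∎

### B.5 Regret decomposition

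Let $\mathcal T=I_3\cup\dots\cup I_K$, and let $j(t)$ be the block containing $t$. Under (B.1),
$$\mathbb E\sum_{t\in\mathcal T}\big[c_t(z_t^\circ)-f_t(X^\star)\big]=\underbrace{\mathbb E\sum_{t\in\mathcal T}\big[c_t(z_t^\circ)-\langle q_{j(t)},f_t\rangle\big]}_{\text{fading cost}}+\underbrace{b\,\mathbb E\sum_{j=3}^K\big[\langle q_j,\ell_j\rangle-\ell_j(X^\star)\big]}_{\text{learning cost}}.$$
By Lemmas B.2 and B.3, this is at most $T\mathcal E(b)+\tilde O(\sqrt{bT})$. Take $b=\lceil2(\tau+\sqrt L)b_\star\rceil$. There are three cases.

- If $b_\star=T^{1/5}$, then $T\mathcal E(b)\le TL/b^2\le T^{3/5}$.
- If $b_\star<T^{1/5}$ and $m=1$, then $b_\star=1/\sigma$. Hence $L/(\sigma b)^2\le1/4$ and $\mathcal E(b)=0$.
- If $b_\star<T^{1/5}$ and $m\ge2$, use $\sup_{g\ge0}(ag^{1/m}-g/4)\le(4a)^{m/(m-1)}$. This gives $T\mathcal E(b)\le T(\sigma b_\star)^{-2m/(m-1)}=\sqrt{b_\star T}$.

In every case,
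$$\mathbb E\sum_{t\in\mathcal T}\big[c_t(z_t^\circ)-f_t(X^\star)\big]\le\tilde O(\mathcal R_m). \tag{B.5}$$

*Proof of Theorem 4.1.* With $\psi$ the identity, we have $u=u^\circ$ and $(y_t,u_t)=z_t^\circ+\tilde O(1/T)$. In a probe block, $z_t^\circ=z_t(X_j)$, so (B.1) holds.

Let $X^\star$ be a net point within $1/T$ of the best controller in hindsight. Then $f_t(X^\star)$ is within $\tilde O(1/T)$ of that controller's cost. The at most $3b$ rounds outside $\mathcal T$ cost $\tilde O(b)$. The theorem follows from (B.5). ∎

## C Proof of the `CFC` Regret Guarantee for Unknown Systems

### C.1 Estimation error

Let $\Delta^{[i]}=G^{[i]}-\hat G^{[i]}$ for $i<h$, and $\Delta^{[i]}=0$ otherwise. Given the noise, each entry of $\Delta$ has mean zero. Changing one of the $T_0\le2n$ independent controls changes that entry by $O(1/n)$, because $\|G\|=O(1)$.

By McDiarmid's inequality and a union bound, $\|\Delta\|_F\le\delta$ with probability at least $1-1/T$, where $\delta$ is a sufficiently large constant times $\sqrt{h\log(hT)}\,T^{-1/4}$.

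The stopping rule in Algorithm 2 keeps every control and cost $\tilde O(1)$. The failure event therefore contributes $\tilde O(1)$ to the expected regret, and the estimation phase contributes $\tilde O(\sqrt T)$.

From now on, condition on an estimation phase with $\|\Delta\|_F\le\delta$. This fixes $\Delta$ and preserves Assumption 2.2 for $s\ge T_0$. We have
$$\hat y=y^{\rm nat}+\Delta*u+\tilde O(1/T). \tag{C.1}$$
In particular $\|\hat y_t-y^{\rm nat}_t\|=\tilde O(\delta)\le1$, so the stopping rule is never triggered.

### C.2 Reduction to the ideal process

Apply Appendix B with
$$\psi(X)=\sum_{k=0}^3(X*\Delta)^{*k}*X.$$
The learner does not need to know this map.

**Feedback.** Let $t$ lie in a probe block $j$. Then $\pi_s=\mathbf 1_{X_j}$ for $s\in(t-20h,t]$, so $\Lambda_s=0$ for $s\in(t-13h,t]$. At those times, (C.1) gives
$$u_s=(X_j*y^{\rm nat})_s+(X_j*\Delta*u)_s+\tilde O(1/T).$$
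The filter $X_j*\Delta$ has length $4h$. Substituting this identity into itself three times yields
$$u_s=(\psi(X_j)*y^{\rm nat})_s+\tilde O(\delta^4+1/T)\qquad\text{for }s\in(t-h,t].$$
Since $\delta^4=\tilde O(1/T)$, condition (B.1) holds, and hence so does (B.5).

**Comparator.** Let $M$ be the best controller in hindsight. The filter $X_0=M-M*\Delta*M$ lies in $\mathcal M(3h,R+1)$ and satisfies $\psi(X_0)=M+\tilde O(\delta^2)$. For a net point $X^\star$ within $1/T$ of $X_0$,
$$f_t(X^\star)=c_t(y_t^M,u_t^M)+\tilde O(\delta^2). \tag{C.2}$$

### C.3 Correction cost

**Lemma C.1.** $\mathbb E\sum_{t\in\mathcal T}\big[c_t(y_t,u_t)-c_t(z_t^\circ)\big]\le\tilde O(\sqrt T)$.

*Proof.* After time $T_0$, we have $u=\mathcal Uy^{\rm nat}+\tilde O(\delta)$. Insert this into (C.1), and insert the result into the control law. For $t>T_0+\tau$, this gives
$$u_t=\big(\mathcal Uy^{\rm nat}+\mathcal U(\Delta*\mathcal Uy^{\rm nat})\big)_t+\Lambda_t(\Theta_t+\delta\zeta_t;y^{\rm nat})+\tilde O(\delta^2).$$
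Since $\psi(X)=X+X*\Delta*X+\tilde O(\delta^2)$, we also have
$$u_t^\circ=\Big(\mathcal Uy^{\rm nat}+\sum_XX*\Delta*X*(\pi(X)y^{\rm nat})\Big)_t+\tilde O(\delta^2).$$
Subtracting, and using the definition of $\Lambda_t$,
$$u_t-u_t^\circ=\Lambda_t(\Theta_t+\delta\zeta_t-\Delta;\,y^{\rm nat})+\tilde O(\delta^2).$$

Write $\Theta'_t=\Theta_{t-h+1}$. Since $\|g_t\|_F=\tilde O(1/\delta)$ and $T^{-1/2}\le\delta^2$, each update moves $\Theta_t$ by $\tilde O(\delta^3)$. For $t\in\mathcal T$, Taylor's theorem therefore gives
$$c_t(y_t,u_t)=c_t(z_t^\circ)+\sum_{i=0}^{h-1}\big\langle\theta_{t,i},\,\Theta'_t-\Delta+\delta\zeta_{t-i}\big\rangle+\tilde O(\delta^2). \tag{C.3}$$
Here $\theta_{t,i}$ has norm $\tilde O(1)$ and represents the linear functional
$$\Theta\mapsto\big\langle\nabla c_t(z_t^\circ),\,\bar G^{[i]}\Lambda_{t-i}(\Theta;y^{\rm nat})\big\rangle.$$

Let $\mathcal F_t$ be generated by all underlying randomness except $(\zeta_s)_{s>t-h}$. The distributions $\pi_s$ for $s\le t$ use only feedback from before round $t-h$. Hence $z_t^\circ$, $\theta_{t,i}$ and $\Theta'_t$ are $\mathcal F_t$-measurable. With $\theta_t=\sum_i\theta_{t,i}$, equation (C.3) implies
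$$\mathbb E\big[c_t(y_t,u_t)-c_t(z_t^\circ)\mid\mathcal F_t\big]=\langle\theta_t,\Theta'_t-\Delta\rangle+\tilde O(\delta^2),\qquad\mathbb E[g_t\mid\mathcal F_t]=\theta_t+\tilde O(\delta).$$
We have $\|\Theta'_t-\Delta\|_F\le2\delta$ and $|\langle g_t,\Theta_t-\Theta'_t\rangle|=\tilde O(\delta^2)$. It follows that
$$\mathbb E\big[c_t(y_t,u_t)-c_t(z_t^\circ)\big]=\mathbb E\langle g_t,\Theta_t-\Delta\rangle+\tilde O(\delta^2).$$

The filter $\Delta$ lies in the ball onto which we project. The standard bound for projected gradient descent with step size $\eta'=\delta^2/\sqrt T$ gives, on every sample path,
$$\sum_{t\in\mathcal T}\langle g_t,\Theta_t-\Delta\rangle\le\frac{(2\delta)^2}{2\eta'}+\frac{\eta'}2\sum_{t\in\mathcal T}\|g_t\|_F^2=\tilde O(\sqrt T).$$
Since $T\delta^2=\tilde O(\sqrt T)$, the lemma follows. ∎

*Proof of Theorem 4.2.* Combining Appendix C.1, Lemma C.1, (B.5) and (C.2),
$$\mathbb E[\mathrm{Regret}_T]\le\underbrace{\tilde O(\sqrt T+b)}_{\text{rounds outside }\mathcal T}+\underbrace{\tilde O(\sqrt T)}_{\text{correction cost}}+\underbrace{\tilde O(\mathcal R_m)}_{\text{ideal regret}}+\underbrace{\tilde O(T\delta^2)}_{\text{comparator error}}=\tilde O(\mathcal R_m).\qquad∎$$
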